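# Graph Reconstruction Beyond Empirical Risk Minimization: Sharp Oracle Inequalities and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In *graph reconstruction*, a rule that predicts edges from node features is learned from one graph with $n$ nodes. For a class of VC-dimension $V$ whose best risk exceeds the Bayes risk by $\Delta$, Papa, Clémençon and Bellet (2016) showed that empirical risk minimization has excess risk at most $2\Delta+O(V\log(n/\delta)/n)$ with probability $1-\delta$. We first prove an oracle inequality with leading constant one, in the same model. Its remainder is governed by the variance $v$, across nodes, of the regret of the competing rule, and $\log n$ is replaced by the logarithm of the ratio of bias to variance. In particular, the excess risk is always at most $\Delta+O(\sqrt{\Delta\epsilon}+\epsilon)$, where $\epsilon=(V+\log(1/\delta))/n$. When $v$ is small, the rate stays fast however large the bias is. The procedure knows neither $\Delta$ nor $v$. We then prove a matching lower bound, which determines the minimax rate jointly in $n,V,\delta,\Delta$ and $v$ for $\epsilon\le v\le\Delta$.

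## 1 Introduction

A fast learning rate usually comes at a price. Either the label noise is restricted, or the approximation error is multiplied by a constant larger than one, and bounds for *Empirical Risk Minimization* (ERM) typically carry a logarithmic factor as well. For binary classification from independent examples, optimal bounds in terms of the best risk in the class are now known (Hanneke, 2016; Mathiasen et al., 2026). They are attained by rules outside the class, and they are fast only when that risk is close to zero.

This paper concerns *graph reconstruction* (Biau and Bleakley, 2006), where one predicts from the features of two nodes whether an edge joins them. Papa et al. (2016) discovered that ERM reaches the rate $\log n/n$ in this problem with no condition on the noise. Their bound inflates the bias by a constant factor, so it does not give fast convergence to the best risk of a misspecified class. It also leaves open whether the logarithm is needed. We address both points.

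**A sharp oracle inequality.** We construct a rule that competes, with constant one, with every rule $g$ of the class. Up to confidence terms, the remainder is $\sqrt{vVL/n}+VL/n$. Here $v$ is the variance of the node-wise regret of $g$, and $L$ is the logarithm of the ratio between the excess risk of $g$ and $v+V/n$. This removes the logarithm from the bound of Papa et al. for every distribution. It also yields fast rates for some models whose bias is of order one.

**Minimax optimality.** We show that no procedure can improve this remainder, the factor $L$ included. We also show that no rule selected within the class can attain it.

Section 2 sets up the model and reviews earlier work. Section 3 presents the oracle inequality and the steps of its proof, Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2 Background and Preliminaries

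Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

### 2.1 The Random Graph Model and Node-wise Regret

The features $X_1,\dots,X_n$ are i.i.d. with a continuous (atomless) law $\mu$ on a separable Banach space $\mathcal X$. Given the features, the labels $e_{i,j}=e_{j,i}$, $i<j$, are independent Bernoulli variables with means $\eta(X_i,X_j)$, where $\eta$ is symmetric. This is the model used in the proofs of Papa et al. (2016).

A *rule* is a symmetric function $\mathcal X^2\to\{0,1\}$. A *soft rule* may take values in $[0,1]$. The risk of a soft rule is $\mathcal R(f)=\mathbb E|f(X_1,X_2)-e_{1,2}|$, and its minimum $\mathcal R^*$ is attained by $g^*=\mathbb I\{\eta>1/2\}$. With $w=|2\eta-1|$, set
$$\ell_f=w|f-g^*|=(1-2\eta)(f-g^*),\qquad h_f(x)=\int\ell_f(x,x')\mu(dx').$$
The excess risk is $\Lambda(f)=\mathcal R(f)-\mathcal R^*=\mu(h_f)$.

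Fix a class $\mathcal G$ of rules with VC-dimension at most $V$, where $V\geq1$. We adopt the usual measurability conventions, which hold when $\mathcal G$ is countable. The *bias* is $\Delta=\inf_{g\in\mathcal G}\Lambda(g)$.

Let $\mathcal R(f\mid x)$ be the risk of $f$ conditionally on $X_1=x$. The *node-wise regret* of $f$ and its variance are
$$r_f(x)=\mathcal R(f\mid x)-\inf_{g\in\mathcal G}\mathcal R(g\mid x),\qquad v(f)=\mathrm{Var}\big(r_f(X_1)\big).$$
Since $r_f=h_f-\inf_g h_g$ is a difference of $[0,1]$-valued functions,
$$v(g)\le\mu(h_g^2)\le\Lambda(g)\ \text{ for } g\in\mathcal G,\qquad v(f)\le\Lambda(f)+\Delta\ \text{ for any soft rule } f.\tag{1}$$
For a confidence level $\delta\in(0,1)$ we write
$$t=\log(1/\delta),\qquad \epsilon=(V+t)/n.$$

### 2.2 Related Results on Fast Rates

Biau and Bleakley (2006) obtained rates of order $1/\sqrt n$ for ERM. Building on Clémençon et al. (2008), Papa et al. (2016, Theorem 1) proved that, with probability at least $1-\delta$,
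$$\Lambda(\widehat g_{\rm ERM})\le 2\Delta+CV\log(n/\delta)/n.\tag{2}$$
Optimizing a free parameter in their proof gives leading constant one, at the cost of an additional term of order $\sqrt{\Delta V\log(n/\delta)/n}$. Wang et al. (2018) treat incomplete graphs under a sup-norm entropy condition, again with an inflated bias. We know of no published improvement of these bounds for VC classes in the present model.

For independent examples, Mathiasen et al. (2026) attain the optimal remainder $\sqrt{\epsilon\inf_{\mathcal G}\mathcal R}+\epsilon$. Hanneke and Shaeiri (2026) obtain it by thresholding a bagged score; see also Larsen (2023) and Montasser (2026) on bagging in the realizable case. These results apply to $n/2$ disjoint pairs of nodes, but they then give the rate $1/\sqrt n$ as soon as $\mathcal R^*>0$.

Variance-sensitive bounds can be obtained by sample variance penalization (Maurer and Pontil, 2009; Foster and Syrgkanis, 2023). For VC classes, their logarithmic factor involves $n$ or a capacity function of the whole class (Giné and Koltchinskii, 2006). Ours involves the excess risk of the competing rule instead.

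## 3 Leading Constant One, With the Right Logarithm

For $g\in\mathcal G$, define the complexity term
$$\kappa(g)=\frac1n\left(V\log\Big(2+\frac{\Lambda(g)}{v(g)+V/n}\Big)+\log\frac1\delta\right).$$

**Theorem 1** (SHARP ORACLE INEQUALITY) *Let $n\ge2$ and $\delta\in(0,1)$. There is a randomized procedure, depending only on $\mathcal G$, $V$ and $\delta$, that returns a rule $\widehat g_n:\mathcal X^2\to\{0,1\}$ with the following property. For every $(\mu,\eta)$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat g_n)\le\inf_{g\in\mathcal G}\Big\{\mathcal R(g)+C\Big(\sqrt{v(g)\kappa(g)}+\kappa(g)\Big)\Big\}.$$

By (1) and $\log(2+x)\le1+\min(x,\sqrt x)$, we have $v(g)\kappa(g)\le2\Lambda(g)\epsilon$ and $\kappa(g)\le\epsilon+\sqrt{\Lambda(g)\epsilon}$. This gives a direct strengthening of (2).

**Corollary 2** (NO LOGARITHM) *With probability at least $1-\delta$,*
$$\mathcal R(\widehat g_n)-\mathcal R^*\le\Delta+C\left(\sqrt{\Delta\,\frac{V+\log(1/\delta)}n}+\frac{V+\log(1/\delta)}n\right).$$
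*In particular, the excess risk is at most $2\Delta+C(V+\log(1/\delta))/n$.*

**Remark 1** (ON MISSPECIFIED CLASSES) *If $v(g)=O(V/n)$, Theorem 1 gives $\mathcal R(\widehat g_n)\le\mathcal R(g)+O((V\log n+t)/n)$ whatever the bias. For an example, let $\mu$ be uniform on a sphere and let $\eta$ be any function of the distance. Let $\mathcal G$ be the class of Mahalanobis threshold rules used in the experiments of Papa et al. By rotation invariance, every Euclidean threshold rule has $v(g)=0$. We therefore compete with the best of these at rate $\log n/n$, even when $\eta$ is not monotone and $\Delta$ is of order one. Corollary 2 alone would give $1/\sqrt n$.*

**Remark 2** (ON THE PROCEDURE) *The rule $\widehat g_n$ need not belong to $\mathcal G$, and Proposition 8 shows that this is unavoidable. We make no claim of computational efficiency.*

We now describe the construction. For a set $S$ of nodes, $P_S$ denotes the average over $S$, and $U_S$ the average over pairs of distinct nodes of $S$. Let
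$$\widehat{\mathcal R}_S(f\mid i)=\frac1{|S|-1}\sum_{j\in S\setminus\{i\}}|f(X_i,X_j)-e_{i,j}|,$$
and let $\widehat{\mathcal R}_S(f)$ be the average of these numbers over $i\in S$. Let $\widehat v_S(f)$ be the variance, under $P_S$, of $\widehat{\mathcal R}_S(f\mid i)-\min_{g\in\mathcal G}\widehat{\mathcal R}_S(g\mid i)$.

Put $k=\lfloor n/4\rfloor$. Given parameters $\lambda$ and $\theta$, we penalize, average over subgraphs, and clip:
$$\widehat g_S\in\arg\min_{g\in\mathcal G}\big\{\widehat{\mathcal R}_S(g)+\lambda\widehat v_S(g)\big\},\qquad p=\binom nk^{-1}\sum_{|S|=k}\widehat g_S,\qquad f_{\lambda,\theta}=\phi_\theta(p).$$
Here $\phi_\theta(x)=\min\{1,(x-\theta)_+/(1-2\theta)\}$. The criterion takes finitely many values, and ties are broken by a fixed well-ordering of $\mathcal G$.

**Theorem 3** (FIXED PARAMETERS) *Let $n\ge8$, $0<\lambda\le1$, $0<\theta\le\lambda/4$ and $g_0\in\mathcal G$. With probability at least $1-\delta$,*
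$$\mathcal R(f_{\lambda,\theta})+c\lambda v(f_{\lambda,\theta})\le\mathcal R(g_0)+C\left(\lambda v(g_0)+\theta\Lambda(g_0)+\frac{V\log(\lambda/\theta)+t}{\lambda n}\right).$$

Theorem 1 follows by selecting $(\lambda,\theta)$ on held-out nodes and rounding the selected soft rule. The rest of this section outlines the proof of Theorem 3.

We begin by conditioning on the bad event, as in Marton (1986). Call a law $Q$ of the training graph *admissible* if it is invariant under relabeling of the nodes and $Q\le\mathbb P/\delta$. For any bounded statistic $Z$ that is invariant under relabeling,
$$\mathbb E_QZ\le z\ \text{ for all admissible }Q\quad\Longrightarrow\quad\mathbb P(Z>z)<\delta.\tag{3}$$
Indeed, $\mathbb P(\cdot\mid Z>z)$ would otherwise be admissible.

Fix an admissible $Q$ and write $d_f=h_f-h_{g_0}$. For $|S|=k$, put
$$D=\mathbb E_Q\,U_S(\ell_{\widehat g_S}-\ell_{g_0}),\qquad A=\mathbb E_Q\,P_S\big(d_{\widehat g_S}^2\big).$$
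These in-sample quantities do not depend on $S$. The penalty controls them jointly.

**Lemma 4** (ONE SUBGRAPH) *We have $D+\lambda A/6\le4\lambda v(g_0)+C\epsilon$.*

Leave-one-out bounds are commonly turned into risk bounds by martingales along the sample (Aden-Ali et al., 2023). Applied to disjoint pairs, that method pays for the variance of a pair, which is too large for our purpose. The next lemma pays only for a node-level second moment. Its proof uses an entropy increment argument, as in correlation rounding (Raghavendra and Tan, 2012). Let $\mathcal F_j$ be generated by the features and edges of the first $j$ nodes.

**Lemma 5** (TWO FRESH NODES) *There is $j\in\{2k,\dots,3k-1\}$ for which the following holds. Let $F:\mathcal X^2\to[-1,1]$ be symmetric and determined by $\mathcal F_j$, and let $\bar F(x)=\int F(x,x')\mu(dx')$. For $0<\gamma\le1/2$,*
$$\mathbb E_Q\,\mu(\bar F)\le\mathbb E_QF(X_{j+1},X_{j+2})+2\gamma\,\mathbb E_Q\bar F(X_{j+1})^2+C\epsilon/\gamma.$$
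*Moreover, if $u:\mathcal X\to[0,1]$ is determined by $\mathcal F_j$, each of $\mathbb E_Q\mu(u)$ and $\mathbb E_Qu(X_{j+1})$ is at most twice the other plus $C\epsilon$.*

For this $j$, let $p_j$ be the average of $\widehat g_S$ over the $k$-subsets $S$ of $[j]=\{1,\dots,j\}$, and take
$$F=w\,(|p_j-g^*|-\theta)_+-\ell_{g_0}.\tag{4}$$

**Lemma 6** (OUT-OF-BAG CONTROL) *For $0<\gamma\le1/12$,*
$$\mathbb E_Q\,d_{p_j}(X_{j+1})^2\le2A+C\epsilon,\tag{5}$$
$$\mathbb E_QF(X_{j+1},X_{j+2})\le D+12\gamma A+C\epsilon+\frac{CV}{\gamma n}\log\Big(2+\frac\gamma\theta\Big).\tag{6}$$

Comparing in-bag and out-of-bag errors through a Rademacher average on a chosen set of examples is an idea of Mathiasen et al. (2026). The truncation in (4) is that of Hanneke and Shaeiri (2026). Here two nodes are left out. The quadratic terms of the comparison cancel, and what remains is an offset Rademacher process (Liang et al., 2015) over the nodes. Its entropy depends only on the weight of the pairs that survive truncation, and this is what replaces $\log n$ by $\log(\lambda/\theta)$.

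## 4 The Rate Cannot Be Improved

The logarithm in $\kappa(g)$ is a feature of the problem.

**Theorem 7** (LOWER BOUND) *For each integer $V\ge1$ there is a class $\mathcal G$ of VC-dimension $V$, on $\mathcal X=\mathbb R$, with the following property. Let $\delta\le1/64$ and $\epsilon\le\bar v\le\bar\Lambda\le1$, and put*
$$\bar\kappa=\frac{V\log(2+\bar\Lambda/\bar v)+\log(1/\delta)}n.$$
*For any procedure returning a soft rule $\widehat f$, possibly at random, there are $(\mu,\eta)$ and $g_0\in\mathcal G$ with $\Lambda(g_0)\le\bar\Lambda$ and $v(g_0)\le\bar v$ such that, with probability larger than $\delta$,*
$$\mathcal R(\widehat f)-\mathcal R(g_0)\ge c\big(\sqrt{\bar v\bar\kappa}+\bar\kappa\big).$$

Theorem 1 matches this bound. Indeed, any such $g_0$ satisfies
$$\kappa(g_0)\le\bar\kappa+\frac Vn\log\Big(1+\frac{\bar v}{v(g_0)+V/n}\Big).$$
Using $\log(1+x)\le\min(x,\sqrt x)$, we get $v(g_0)\kappa(g_0)\le2\bar v\bar\kappa$ and $\kappa(g_0)\le\bar\kappa+\sqrt{\bar v\bar\kappa}$. The minimax rate is therefore $\sqrt{\bar v\bar\kappa}+\bar\kappa$, and a single procedure attains it for all $\epsilon\le\bar v\le\bar\Lambda\le1$.

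Rules selected within $\mathcal G$, such as ERM, cannot satisfy even Corollary 2. This is the graph version of a known fact in classification (see Bousquet et al., 2020).

**Proposition 8** (RULES FROM THE CLASS) *If $n\ge CV$, there is a class $\mathcal G$ of VC-dimension $V$ such that every procedure with output $\widehat g\in\mathcal G$ has $\mathbb E\Lambda(\widehat g)\ge cV\log(n/V)/n$ for some distribution with $\Delta=0$.*

## 5 Conclusion

We have determined the cost of competing with a VC class in graph reconstruction, in terms of the excess risk of the competing rule and the variance of its node-wise regret. The logarithm in the optimal rate compares these two quantities, and it disappears from bounds expressed through the bias alone. Our procedure uses all edge labels within its subgraphs and averages over exponentially many of them. It remains to find how far both can be subsampled without changing the rate.

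---

# Supplementary Material

Section A collects standard tools and two consequences of them. Section B proves the results of the main text.

## A Auxiliary Results

We freely use symmetrization, Dudley's entropy integral, and the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker (see Boucheron et al., 2013). The $\sigma_l$ are independent Rademacher signs. We also use the following facts.

**(F1)** (Haussler, 1995.) For any probability $\nu$ on $\mathcal X^2$ and $s\in(0,1]$, the class $\mathcal G$ has an $s$-net of size at most $(C/s)^V$ for the distance $\nu(g\ne g')$. By Dudley's integral, for fixed $z_l\in\mathcal X^2$ and reals $a_l$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_l\sigma_la_lg(z_l)\Big|\le C\Big(V\sum_la_l^2\Big)^{1/2}.$$

**(F2)** (Arcones and Giné, 1993, Proposition 2.3.) Consider a degenerate U-statistic of degree two, based on $m$ i.i.d. points, with kernel bounded by $4$. Its absolute value exceeds $C(1+s)/m$ with probability at most $e^{-s}$.

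**(F3)** (Maurer and Pontil, 2009, Theorem 10.) For $m\ge2$ i.i.d. variables in $[-1,1]$, the empirical and true standard deviations differ by more than $C\sqrt{(1+s)/m}$ with probability at most $e^{-s}$.

**(F4)** (Fano; Bretagnolle–Huber.) For laws $P,P'$ and any event $B$,
$$P(B)\log\frac1{P'(B)}\le\mathrm{KL}(P\|P')+\log2,\qquad P(B)+P'(B^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

Fix a set $S$ of $m\ge2$ nodes and a soft rule $f$. With suprema taken over $\mathcal G\cup\{f\}$, define for $i\in S$
$$\xi_i=\sup_g\big|\widehat{\mathcal R}_S(g\mid i)-\mathcal R(g\mid X_i)\big|+\sup_g\Big|\frac1{m-1}\sum_{j\in S\setminus\{i\}}\ell_g(X_i,X_j)-h_g(X_i)\Big|,$$
and set
$$W=\sup_g\big|\widehat{\mathcal R}_S(g)-\widehat{\mathcal R}_S(g^*)-U_S\ell_g\big|.$$
Finally, let $Z_S=2(P_S-\mu)\big(\inf_{g\in\mathcal G}\mathcal R(g\mid\cdot)\big)$, which does not depend on $f$.

**Lemma 9** (DEVIATIONS) *Let $s>0$ and $x=(V+s)/m$. Each of the following holds with probability at least $1-e^{-s}$:*

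1. $P_S\xi^2+W\le Cx$;
2. $\big|\sqrt{\widehat v_S(f)}-\sqrt{v(f)}\big|\le C\sqrt x$;
3. $\big|\widehat{\mathcal R}_S(f)-\mathcal R(f)-Z_S\big|\le C\big(\sqrt{v(f)x}+x\big)$.

*Proof.* Given $X_i$, the pairs $(X_j,e_{i,j})$, $j\ne i$, are i.i.d. Both losses in $\xi_i$ are affine in $g$, with coefficients in $[-1,1]$. Symmetrization, (F1) and McDiarmid's inequality give $\mathbb P(\xi_i>C\sqrt{V/m}+y)\le e^{-cmy^2}$ for $y>0$. Hence $\mathbb E\exp(cm\xi_i^2)\le e^{CV}$. By Jensen's inequality, the same bound holds with $P_S\xi^2$ in place of $\xi_i^2$.

Given the features, $W$ is a supremum of absolute averages of the $\binom m2$ independent centered terms $2(\eta(X_i,X_j)-e_{i,j})(g-g^*)(X_i,X_j)$. The same tools bound it by $C\sqrt{V+s}/m$. This proves claim 1.

The empirical regret of $f$ at node $i$ is within $2\xi_i$ of $r_f(X_i)$. Standard deviation is a seminorm, so claim 2 follows from claim 1 and (F3).

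By Hoeffding's inequality, $\widehat{\mathcal R}_S(f)$ is within $Cx$ of its conditional mean given the features. The Hoeffding decomposition of that mean is $\mathcal R(f)+Z_S+2(P_S-\mu)r_f$ plus a degenerate U-statistic. Bernstein's inequality and (F2) give claim 3. ∎

If $\mathbb P(Y>a+bs)\le e^{-s}$ for all $s>0$, then $\mathbb E_QY\le a+b(t+1)$ for every admissible $Q$. Taking $|S|=k$ and $f=g_0$, we obtain
$$\mathbb E_Q(P_S\xi^2+W)\le C\epsilon,\qquad\mathbb E_Q\widehat v_S(g_0)\le2v(g_0)+C\epsilon.\tag{7}$$

**Lemma 10** (OFFSET BOUND) *Let $\mathcal Y\subset\mathbb R^k$ be finite. Suppose its Euclidean covering numbers are at most $(2+a/s)^d$ at every scale $s>0$, where $a\ge0$ and $d\ge1$. For $\beta>0$,*
$$\mathbb E\max_{y\in\mathcal Y}\big\{\langle\sigma,y\rangle-\beta\|y\|^2\big\}\le\frac{Cd}\beta\log\Big(2+\frac{a\beta}{\sqrt d}\Big).$$

*Proof.* Let $\pi$ be the projection on a minimal net at scale $s=\sqrt d/\beta$. Since $\|y\|^2\ge\|\pi y\|^2/2-s^2$, the expression in braces is at most
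$$\big(\langle\sigma,\pi y\rangle-\tfrac\beta2\|\pi y\|^2\big)+\langle\sigma,y-\pi y\rangle+\beta s^2.$$
For every $z$ we have $\mathbb E\exp(\beta\langle\sigma,z\rangle-\beta^2\|z\|^2/2)\le1$. The first term therefore has expected maximum at most $(d/\beta)\log(2+a/s)$.

The vectors $y-\pi y$ have norm at most $s$, and covering numbers at most $(2+a/r)^{2d}$ at scales $r\le s$. Dudley's integral bounds the expected maximum of the second term by $Cs\sqrt{d\log(2+a/s)}$. Finally, $\beta s^2=d/\beta$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 4

Write $\widehat v=\widehat v_S(\widehat g_S)$, $\widehat v_0=\widehat v_S(g_0)$ and $\widehat D=\widehat{\mathcal R}_S(\widehat g_S)-\widehat{\mathcal R}_S(g_0)$. By minimality, $\Gamma=\lambda\widehat v_0-\lambda\widehat v-\widehat D\ge0$. Hence
$$\widehat D^2\le|\widehat D|\le\Gamma+\widehat v+\widehat v_0.$$
The numbers $\widehat{\mathcal R}_S(\widehat g_S\mid i)-\widehat{\mathcal R}_S(g_0\mid i)$, $i\in S$, have mean $\widehat D$ and variance at most $2\widehat v+2\widehat v_0$. They are within $2\xi_i$ of $d_{\widehat g_S}(X_i)$. Therefore
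$$P_Sd_{\widehat g_S}^2\le6\widehat v+6\widehat v_0+2\Gamma+8P_S\xi^2.$$
Multiplying by $\lambda/6$ and adding $\widehat D=\lambda\widehat v_0-\lambda\widehat v-\Gamma$ gives
$$\widehat D+\tfrac\lambda6P_Sd_{\widehat g_S}^2\le2\lambda\widehat v_0+2P_S\xi^2.$$
Since $U_S(\ell_{\widehat g_S}-\ell_{g_0})\le\widehat D+2W$, the lemma follows from (7). ∎

### B.2 Proof of Lemma 5

Under $Q$, let $\mu_i$ and $\nu_i$ be the conditional laws of $X_{i+1}$ and of $(X_{i+1},X_{i+2})$ given $\mathcal F_i$. By invariance, both marginals of $\nu_i$ equal $\mu_i$. Put $J_i=\mathbb E_Q\mathrm{KL}(\mu_i\|\mu)$.

Under $\mathbb P$, the variable $X_{i+1}$ is independent of $\mathcal F_i$. The chain rule thus gives $\sum_{i=0}^{n-1}J_i\le\mathrm{KL}(Q\|\mathbb P)\le t$. In terms of conditional mutual information,
$$J_{i+1}-J_i=I_Q(X_{i+2};\mathcal F_{i+1}\mid\mathcal F_i)\ge I_Q(X_{i+2};X_{i+1}\mid\mathcal F_i)=\mathbb E_Q\mathrm{KL}(\nu_i\|\mu_i^{\otimes2}).$$
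So $(J_i)$ is nondecreasing, and $n\ge4k$ implies $J_{3k}\le t/k$. One of the $k$ increments between $2k$ and $3k$ is then at most $t/k^2$. This gives $j\in\{2k,\dots,3k-1\}$ with
$$J_j\le t/k,\qquad\mathbb E_Q\mathrm{KL}(\nu_j\|\mu_j^{\otimes2})\le t/k^2.\tag{8}$$

Let $|u|\le1$. Apply the variational inequality $\mu_j(\psi)\le\mathrm{KL}(\mu_j\|\mu)+\log\mu(e^\psi)$ to $\psi=\log(1-\gamma u)$. Since $-y-y^2\le\log(1-y)\le-y$ for $|y|\le1/2$,
$$\mu(u)\le\mu_j(u)+\gamma\mu_j(u^2)+\mathrm{KL}(\mu_j\|\mu)/\gamma.\tag{9}$$
Applying (9) to $u$ and to $-u$, with $\gamma=1/2$, proves the second assertion.

For the first assertion, the symmetry of $F$ gives
$$\mu(\bar F)=\nu_j(F)+(\mu_j^{\otimes2}-\nu_j)(F)+2(\mu-\mu_j)(\bar F)-(\mu_j-\mu)^{\otimes2}(F).$$
By Pinsker's inequality and (8), the second term has expectation at most $\sqrt{2t}/k$, and the last has expectation at most $2t/k$. Bound the third term by (9). ∎

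### B.3 Proof of Lemma 6

Fix the data on $[m]$, with $m=j+1$ for (5) and $m=j+2$ for (6). Draw $k$ disjoint ordered pairs $(a_l,b_l)$ uniformly from $[m]$, and let $T$ be the set of these $2k$ nodes. If $\sigma_l=1$, put $a_l$ in $S'$ and $b_l$ in $S$; otherwise do the reverse. Write $\mathbb E'$ for expectation over these choices.

Then $(S,S')$ is a uniform pair of disjoint $k$-sets. Conditionally on one or two given nodes belonging to $S'$, the set $S$ is uniform among the $k$-sets avoiding them. For any function $y$ on $T$,
$$(P_{S'}-P_S)y=\frac1k\sum_l\sigma_l(y_{a_l}-y_{b_l}).$$

**Proof of (5).** Let $y_a=\mathbb E'[d_{\widehat g_S}(X_a)\mid a\in S']$ and $Y=P_{[m]}y^2$. Since $d_f$ is affine in $f$, we have $y_m=d_{p_j}(X_{j+1})$. By invariance, the left side of (5) equals $\mathbb E_QY$. Moreover,
$$Y=\mathbb E'P_{S'}(y\,d_{\widehat g_S})\le\mathbb E'P_S(y\,d_{\widehat g_S})+\mathbb E'\sup_g(P_{S'}-P_S)(y\,d_g).$$
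By Cauchy–Schwarz, the first term is at most $(Y\,\mathbb E'P_Sd^2_{\widehat g_S})^{1/2}$.

For the second term, recall that $d_g(x)=\int[(1-2\eta)(g-g_0)](x,x')\mu(dx')$. Move the supremum inside this integral and apply (F1) for each $x'$. This gives the bound $C\,\mathbb E'(VP_Ty^2/k)^{1/2}\le C\sqrt{VY/k}$.

Hence $Y\le2\mathbb E'P_Sd^2_{\widehat g_S}+CV/k$. Taking $\mathbb E_Q$ proves (5).

**Proof of (6).** For $a\ne b$, let $\rho_{ab}$ be the indicator that
$$\mathbb E'\big[\,|\widehat g_S-g^*|(X_a,X_b)\bigm|a,b\in S'\big]>\theta.$$
It depends on the data but not on $(S,S')$. Set
$$K^g_{ab}=\rho_{ab}\ell_g(X_a,X_b)-\ell_{g_0}(X_a,X_b),\qquad M=U_T(\rho w).$$
By invariance, we may average over the choice of the two left-out nodes in $[m]$. This gives
$$\mathbb E_QF(X_{j+1},X_{j+2})=\mathbb E_Q\mathbb E'\big[U_{S'}K^{\widehat g_S}-\theta M\big].\tag{10}$$

Let $u^g_a\in[-1,1]$ be the average of $K^g_{ab}$ over $b\in T\setminus\{a\}$. Since $K^g$ is symmetric, the pairs joining $S$ to $S'$ cancel in $(P_{S'}-P_S)u^g$. Thus
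$$U_{S'}K^g-U_SK^g=c_k(P_{S'}-P_S)u^g,\qquad c_k=\frac{2k-1}{k-1}\le3.$$
With $\Omega=\sup_g\{(P_{S'}-P_S)u^g-\gamma P_S(u^g)^2\}$, we obtain
$$U_{S'}K^{\widehat g_S}\le U_SK^{\widehat g_S}+3\gamma P_S(u^{\widehat g_S})^2+c_k\Omega.\tag{11}$$

*The in-bag terms.* For $a\in S$, let $z_a\in[0,1]$ be the average of $(1-\rho_{ab})\ell_{\widehat g_S}(X_a,X_b)$ over $b\in S\setminus\{a\}$. Then
$$U_SK^{\widehat g_S}=U_S(\ell_{\widehat g_S}-\ell_{g_0})-P_Sz.$$
Let $\zeta_a$ be the supremum over $g$ of the absolute difference between the averages of $K^g_{ab}$ over $b\in T\setminus\{a\}$ and over $b\in S\setminus\{a\}$. Given the pairs and $a\in S$, this difference equals, up to $C/k$,
$$\frac1{2(k-1)}\sum_{l:\,a\notin\{a_l,b_l\}}\sigma_l\big(K^g_{aa_l}-K^g_{ab_l}\big).$$
By (F1) and McDiarmid's inequality, $\mathbb E'P_S\zeta^2\le CV/k$.

Now $|u_a^{\widehat g_S}|\le\zeta_a+z_a+2\xi_a+|d_{\widehat g_S}(X_a)|$ and $z_a^2\le z_a$. Hence
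$$3\gamma P_S(u^{\widehat g_S})^2\le12\gamma\,P_S\big(\zeta^2+z+4\xi^2+d_{\widehat g_S}^2\big).$$
As $12\gamma\le1$, the term $12\gamma P_Sz$ is absorbed by $-P_Sz$. By (7), the first two terms on the right of (11) have total expectation at most $D+12\gamma A+C\epsilon$.

*The offset term.* Let $\psi(x)=x+\gamma x^2/2$ and $y^g_l=\psi(u^g_{a_l})-\psi(u^g_{b_l})$. On $[-1,1]$, the function $\psi$ is $2$-Lipschitz and $|\psi(x)|\le3|x|/2$. Therefore
$$k\Omega=\sup_g\Big\{\langle\sigma,y^g\rangle-\frac\gamma2\sum_{a\in T}(u_a^g)^2\Big\}\le\sup_g\Big\{\langle\sigma,y^g\rangle-\frac\gamma9\|y^g\|^2\Big\}.$$
The vectors $y^g$ do not depend on the signs. Since $|u_a^g-u_a^{g'}|\le1$,
$$\|y^g-y^{g'}\|^2\le8\sum_{a\in T}|u^g_a-u^{g'}_a|\le16k\,U_T\big(\rho w\,\mathbb I\{g\ne g'\}\big).$$
If $M=0$, all these vectors coincide. Otherwise, apply (F1) to the probability on pairs of $T$ that is proportional to $\rho w$. In both cases the covering numbers of $\{y^g\}$ are at most $(2+C\sqrt{kM}/s)^{2V}$.

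Put $x=\gamma^2kM/V$. Lemma 10 gives
$$c_k\mathbb E_\sigma\Omega-\theta M\le\frac V{\gamma k}\Big(C\log(2+x)-\frac\theta\gamma x\Big)\le\frac{CV}{\gamma k}\log\Big(2+\frac\gamma\theta\Big).$$
The last step uses $\log(2+x)-bx\le\log(2+1/b)$ for $b>0$, which follows from $2+x\le(2+1/b)(1+bx)$. Inserting both estimates in (10) and (11) proves (6). ∎

### B.4 Proof of Theorem 3

Write $f=f_{\lambda,\theta}$ and $\gamma=\lambda/648$. For a soft rule $p'$, let $\Phi(p')=\iint w(|p'-g^*|-\theta)_+\,d\mu\,d\mu$.

Both $\Phi(p')$ and $\mu(d_{p'}^2)$ are convex in $p'$, and $p$ is the average of $p_j$ over all relabelings of the nodes. Hence
$$\mathbb E_Q\Phi(p)\le\mathbb E_Q\Phi(p_j),\qquad\mathbb E_Q\mu(d_p^2)\le\mathbb E_Q\mu(d_{p_j}^2)\le4A+C\epsilon,\tag{12}$$
where the last inequality uses Lemma 5 and (5).

For any soft rule $p'$ and any $x$,
$$\int\big[w\min(|p'-g^*|,\theta)\big](x,x')\,\mu(dx')\le\min(h_{p'}(x),\theta)\le|d_{p'}(x)|+\sqrt{\theta h_{g_0}(x)}.$$
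Since $\phi_\theta(1-q)=1-\phi_\theta(q)$, we have $|f-g^*|=\phi_\theta(|p-g^*|)$. Both $(q-\theta)_+$ and $\phi_\theta(q)$ are within $\min(q,\theta)$ of $q$. It follows that
$$\bar F^2\le8d_{p_j}^2+2\theta h_{g_0},\qquad d_f^2\le8d_p^2+2\theta h_{g_0}.$$

Use (5) and the second assertion of Lemma 5 in the first of these bounds. Use (12) and $v(f)\le2v(g_0)+2\mu(d_f^2)$ in the second. We get
$$\mathbb E_Q\bar F(X_{j+1})^2\le16A+4\theta\Lambda(g_0)+C\epsilon,$$
$$\mathbb E_Qv(f)\le2v(g_0)+64A+4\theta\Lambda(g_0)+C\epsilon.$$

Let $Z=\Phi(p)+\gamma v(f)$, a statistic invariant under relabeling. Since $\mu(\bar F)=\Phi(p_j)-\Lambda(g_0)$, Lemma 5, (6) and (12) yield
$$\mathbb E_QZ\le(1+\theta)\Lambda(g_0)+D+108\gamma A+2\gamma v(g_0)+C\,\frac{V\log(\lambda/\theta)+t}{\lambda n}.$$
As $108\gamma=\lambda/6$, Lemma 4 bounds the right side by
$$(1+\theta)\Lambda(g_0)+5\lambda v(g_0)+C\,\frac{V\log(\lambda/\theta)+t}{\lambda n}.$$
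This quantity does not depend on $Q$. By (3), it bounds $Z$ with probability at least $1-\delta$. Finally,
$$\Lambda(f)+\gamma v(f)\le Z/(1-2\theta)\le(1+4\theta)Z,$$
which proves the theorem. ∎

### B.5 Proof of Theorem 1

We may assume that $\epsilon$ is smaller than a universal constant, since the claim is otherwise trivial. It suffices to prove the bound for a fixed $g_0\in\mathcal G$ with failure probability $C\delta$. One then rescales $\delta$ and takes $g_0$ within $1/n$ of the infimum, which is deterministic.

**The selection.** Take three disjoint blocks of $\lfloor n/3\rfloor$ nodes. On the first block, build the candidates $f^{j,l}=f_{\lambda,\theta}$ with $\lambda=2^{-j}$ and $\theta=2^{-j-l-2}$, for $0\le j,l\le n$. Write $f^0=f^{0,0}$. A plain union bound over $j$ would cost an iterated logarithm, so the second block is used to find where to center the union bound.

For a held-out block $S$ and a level $x\ge\epsilon$, set $\mathrm{pen}(f,x)=C_0(\sqrt{\widehat v_S(f)x}+x)$. By Lemma 9, for a large enough universal $C_0$, each candidate $f$ satisfies, with probability at least $1-2e^{V-nx}$,
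$$\begin{gathered}|\widehat{\mathcal R}_S(f)-\mathcal R(f)-Z_S|\le\mathrm{pen}(f,x)\le C\big(\sqrt{v(f)x}+x\big),\\ \big|\sqrt{\widehat v_S(f)}-\sqrt{v(f)}\big|\le C\sqrt x.\end{gathered}\tag{13}$$

On the second block, use the levels $x_{j,l}=\epsilon+(j+l)/n$. Say that $f^{j,l}$ is *retained* if
$$\widehat{\mathcal R}_S(f^{j,l})-\mathrm{pen}(f^{j,l},x_{j,l})\le\widehat{\mathcal R}_S(f^0)+\mathrm{pen}(f^0,\epsilon).$$
With a universal constant $C_1$ fixed below, put
$$\widehat M=\epsilon\vee\max_{\text{retained}}\big\{\widehat v_S(f^{j,l})-C_1x_{j,l}\big\},\qquad\widehat\jmath=\lceil\log_4(\widehat M/\epsilon)\rceil.$$

On the third block, use the levels $x'_{j,l}=\epsilon+(|j-\widehat\jmath|+l)/n$, except that $x'_{0,0}=\epsilon$. Let $\widehat f$ minimize $\widehat{\mathcal R}_S(f^{j,l})+\mathrm{pen}(f^{j,l},x'_{j,l})$ over all candidates.

Conditionally on the preceding blocks, the failure probabilities of (13) sum to at most $C\delta$ on each block. Outside these events, for all $j,l$,
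$$\mathcal R(\widehat f)\le\mathcal R(f^{j,l})+C\Big(\sqrt{v(f^{j,l})x'_{j,l}}+x'_{j,l}\Big).\tag{14}$$

**The target candidate.** Write $v_0,\Lambda_0,\kappa_0$ for $v(g_0),\Lambda(g_0),\kappa(g_0)$. Let $L=\log(2+\Lambda_0/(v_0+V/n))$, so that $\epsilon/2\le\kappa_0\le2L\epsilon$. Set
$$j_*=\lceil\log_4(1+v_0/\kappa_0)\rceil,\qquad l_*=\lceil L/\log2\rceil,\qquad f_*=f^{j_*,l_*},\qquad\mathcal E=2^{j_*}\kappa_0.$$
Then $\mathcal E\le2(\sqrt{v_0\kappa_0}+\kappa_0)$. The parameters of $f_*$ satisfy
$$\lambda v_0\le\mathcal E,\qquad\theta\Lambda_0\le\lambda(v_0+V/n)\le C\mathcal E,\qquad\log(\lambda/\theta)\le CL.$$
Apply Theorem 3 to $f_*$ and to $f^0$. With probability at least $1-2\delta$,
$$\mathcal R(f_*)+c2^{-j_*}v(f_*)\le\mathcal R(g_0)+C\mathcal E,\qquad\Lambda(f^0)\le C(\Lambda_0+\epsilon).$$
By the arithmetic-geometric mean inequality, for any constant $C'$ there is a constant $C$ such that
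$$\mathcal R(f_*)+C'\big(\sqrt{v(f_*)\kappa_0}+\kappa_0\big)\le\mathcal R(g_0)+C\mathcal E.\tag{15}$$

**The scale $\widehat M$.** By (13), a retained candidate $f=f^{j,l}$ satisfies
$$\Lambda(f)\le\Lambda(f^0)+2\,\mathrm{pen}(f,x_{j,l})+2\,\mathrm{pen}(f^0,\epsilon).$$
Bounding the penalties by (13) and (1) and solving for $\Lambda(f)$ gives $\Lambda(f)\le C(\Lambda_0+x_{j,l})$. It follows that $\widehat v_S(f)\le C_1(\Lambda_0+x_{j,l})$ for a universal $C_1$. This fixes $C_1$, which plays no role in retention. Consequently,
$$\widehat M\le C(\Lambda_0+\epsilon),\qquad v(f^{j,l})\le C(\widehat M+x_{j,l})\ \text{ for every retained } f^{j,l}.$$
Since $f^0$ is retained, $v(f^0)\le C\widehat M$.

**The risk of $\widehat f$.** We claim that $\mathcal R(\widehat f)\le\mathcal R(g_0)+C\mathcal E$.

Suppose first that $f_*$ is not retained and $v(f^0)\le v(f_*)$. Then $\mathcal R(f^0)\le\mathcal R(f_*)$ by (13). The claim follows from (14) for $f^0$ and from (15).

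In every other case, $f_*$ is retained or $v(f_*)<v(f^0)$, so
$$v(f_*)\le C(\widehat M+x_{j_*,l_*})\le C(4^{\widehat\jmath}+j_*)\kappa_0.$$
We apply (14) to $f_*$, writing $x'=x'_{j_*,l_*}$.

- If $\widehat\jmath\ge j_*$, then
$$4^{\widehat\jmath-j_*}\le C\,\frac{\Lambda_0+\epsilon}\epsilon\cdot\frac{\kappa_0}{v_0+\kappa_0}\le CLe^L.$$
Thus $\widehat\jmath-j_*\le CL$ and $x'\le C\kappa_0$. The claim follows from (15).
- If $b=j_*-\widehat\jmath\ge1$, then $x'\le Cb\kappa_0$, and
$$v(f_*)x'+x'^2\le C(b4^{\widehat\jmath}+j_*^2)\kappa_0^2\le C4^{j_*}\kappa_0^2=C\mathcal E^2.$$
The claim follows again.

**Rounding.** Fix a Borel injection of $\mathcal X$ into $\mathbb R$. The images of $X_1,\dots,X_n$ cut $\mathcal X$ into $n+1$ cells. For each unordered pair of cells, equal cells included, draw an independent uniform threshold in $[0,1]$. Let $\widehat g_n(x,x')=1$ when $\widehat f(x,x')$ exceeds the threshold attached to the cells of $x$ and $x'$.

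Let $\pi_a$ be the masses of the cells. Given the data, $\mathcal R(\widehat g_n)-\mathcal R(\widehat f)$ is a sum of independent centered terms with ranges at most $2\pi_a\pi_b$. Let $B$ be any set of cells chosen independently of the thresholds. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\mathcal R(\widehat g_n)-\mathcal R(\widehat f)\le2\sum_{a\in B}\pi_a+\sqrt{2t}\sum_{a\notin B}\pi_a^2.$$

Since $\mu$ is atomless, the $\pi_a$ are uniform spacings. We may write $\pi_a=E_a/\sum_bE_b$, with i.i.d. standard exponential variables $E_a$. Take $B=\{a:E_a>\sqrt n\}$. Direct integration, using $e^y\le1+ye^y$ for the second bound, gives
$$\mathbb E\exp\big(\tfrac12E_a\mathbb I\{a\in B\}\big)\le1+2e^{-\sqrt n/2},\qquad\mathbb E\exp\Big(\frac{E_a^2\,\mathbb I\{a\notin B\}}{2\sqrt n}\Big)\le1+\frac8{\sqrt n}.$$
Recall that $t\le cn$. By Chernoff's bound, with probability at least $1-3\delta$,
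$$\sum_bE_b\ge n/2,\qquad\sum_{a\in B}E_a\le C(1+t),\qquad\sum_{a\notin B}E_a^2\le C(n+t\sqrt n).$$
Rounding therefore costs at most $C\epsilon\le C\kappa_0$. ∎

### B.6 Proof of Theorem 7

**The class.** Take disjoint unit intervals $H$ and $I_{s,i}$, for $s\in[V]$ and $i\ge1$. For a vector $a$ of $V$ positive integers, call the cells $I_{s,a_s}$ *planted*. Let $g_a$ predict an edge exactly between $H$ and the planted cells, and let $\mathcal G=\{g_a\}$. A shattered set contains at most one pair for each index $s$, and one pair for each $s$ can be shattered. So the VC-dimension is $V$.

**The parameters.** Put $K=\lceil256(\bar\Lambda/\bar v)^{1/4}\rceil$ and $x=V\log K/n$. For a small universal $c_0$, consider the two choices
$$\text{(I)}\quad\alpha=c_0(\bar v\vee x),\ \ u^2=\frac x{\bar v\vee x};\qquad\qquad\text{(II)}\quad\alpha=c_0\bar v,\ \ u^2=\frac t{4n\bar v}.$$
Let $\tau=K\alpha$ and $\beta=\tau/(1+\tau)$. Since $x\le\bar v\log K$, both choices satisfy
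$$\alpha(1-u)\le c_0\bar v,\qquad\tau\le c_0K^2\bar v\le\tfrac14\sqrt{\bar\Lambda\bar v}.\tag{16}$$

**The distributions.** Let $\mu$ give mass $1/2$ to $H$ and mass $1/(2VK)$ to each $I_{s,i}$ with $i\le K$, uniformly within each interval. Fix $a\in[K]^V$ and cut each of these cells into $N$ equal pieces. Independently, declare each piece *closed* with probability $\beta(1-u)$ in planted cells and $\beta(1+u)$ in the others. Set $\eta=(1+\tau)/2$ between $H$ and the open pieces, and $\eta=0$ everywhere else. We let $N\to\infty$ with all other quantities fixed.

Outside $H$, the function $h_{g_a}$ equals $\tau/2$ on open unplanted pieces, $1/2$ on closed planted pieces, and $0$ otherwise. Closed planted pieces have total mass at most $\alpha(1-u)/2+o_{\mathbb P}(1)$. On $H$, we have $h_{g_a}\le\tau/2+\alpha/2+o_{\mathbb P}(1)$. Hence
$$\Lambda(g_a)\le\tau+o_{\mathbb P}(1),\qquad\mu(h_{g_a}^2)\le\tau^2+\alpha(1-u)+o_{\mathbb P}(1).$$
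By (1) and (16), the constraints on $g_0=g_a$ hold with probability tending to one.

**Reduction to a limit experiment.** Let $P_a$ be the experiment in which each sampled node outside $H$ receives its own independent status, with the above probabilities, and the statuses are revealed. It agrees with our experiment, averaged over $\eta$, unless two nodes fall in the same piece. That event has probability at most $n^2/N$.

Condition on the sample, its statuses and the randomness of the procedure. The statuses of unvisited pieces remain independent, each piece has mass $1/(2VKN)$, and at most $n$ pieces are visited. Between $H$ and an unvisited piece, the mean of $2\eta-1$ is $\tau u$ in planted cells and $-\tau u$ in the others. On all pairs not joining $H$ to a cell, $g_a=g^*=0$. Chebyshev's inequality therefore gives
$$\mathcal R(\widehat f)-\mathcal R(g_a)\ge G_a-o_{\mathbb P}(1),\qquad G_a=\frac{\alpha u}{2V}\sum_{s\le V,\,i\le K}\big|\bar f_{s,i}-\mathbb I\{i=a_s\}\big|,$$
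where $\bar f_{s,i}$ is the mean of $\widehat f$ on $H\times I_{s,i}$.

It is thus enough to find $a$ with
$$P_a(G_a\ge\alpha u/4)\ge2\delta.\tag{17}$$
Indeed, for large $N$, some realization of $\eta$ then satisfies the constraints and gives $\mathcal R(\widehat f)-\mathcal R(g_a)\ge\alpha u/5$ with probability larger than $\delta$.

Given the features and statuses, the law of the edges does not depend on $a$. Below we bound the divergence between Bernoulli laws with means $b$ and $b'$ by $(b-b')^2/(b'(1-b'))$.

**Choice (I).** Let $P_\emptyset$ be the experiment with no planted cell. The planted cells have total mass $1/(2K)$, so
$$\mathrm{KL}(P_a\|P_\emptyset)\le\frac n{2K}\,8\beta u^2\le4n\alpha u^2=4c_0V\log K.$$
Draw $a$ uniformly, and let $\widehat a_s$ maximize $\bar f_{s,i}$ over $i\le K$. Let $B$ be the event that $\widehat a$ and $a$ agree in at least $V/2$ coordinates.

When the data follow $P_\emptyset$ independently of $a$, the event $B$ has probability at most $2^VK^{-V/2}\le K^{-V/4}$. By (F4) and $K\ge256$, its probability when the data follow $P_a$ is at most $16c_0+1/2\le3/4$.

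Each $s$ with $\widehat a_s\ne a_s$ contributes at least $1$ to the sum defining $G_a$. So (17) holds for some $a$, with $\alpha u=c_0(\sqrt{\bar vx}\vee x)$.

**Choice (II).** Take $a=(1,\dots,1)$ and $a'=(2,\dots,2)$, so that $G_a+G_{a'}\ge\alpha u$. Here $u\le1/2$, and
$$\mathrm{KL}(P_a\|P_{a'})\le\frac n{2K}(8+16)\beta u^2\le3c_0t\le t/2.$$
By (F4), one of $P_a(G_a\ge\alpha u/2)$ and $P_{a'}(G_{a'}\ge\alpha u/2)$ is at least $\sqrt\delta/4\ge2\delta$. So (17) holds, with $\alpha u=(c_0/2)\sqrt{\bar vt/n}$.

Finally, $\log K\ge\frac14\log(2+\bar\Lambda/\bar v)$ and $t/n\le\bar v$. The larger of the two values of $\alpha u$ is therefore at least $c(\sqrt{\bar v\bar\kappa}+\bar\kappa)$. ∎

### B.7 Proof of Proposition 8

Let $J=\lceil n/(V\log(n/V))\rceil$ and $\mathcal G=\{g_a:a\in[J+1]^V\}$, with $g_a$ as in Section B.6. Draw $a$ uniformly and set $\eta=0$. Give mass $1/2$ to $H$, mass $0$ to the planted cells, and mass $1/(2VJ)$ to each other cell $I_{s,i}$ with $i\le J+1$. Then $\Delta=0$ and
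$$\Lambda(g_{a'})=\frac{\#\{s:a'_s\ne a_s\}}{2VJ}.$$

Given the data, $a_s$ is uniform among the unvisited cells with first index $s$. An unplanted cell is unvisited with probability $(1-1/(2VJ))^n\ge(n/V)^{-0.7}$. Multinomial counts are negatively associated. Hence all $J$ unplanted cells with first index $s$ are visited with probability at most $\exp(-J(n/V)^{-0.7})$, which is at most $1/2$ for $n\ge CV$.

Any procedure therefore misses $a_s$ with probability at least $1/4$. Averaged over $a$, this gives $\mathbb E\Lambda(\widehat g)\ge1/(8J)\ge cV\log(n/V)/n$, so the same bound holds for some $a$. ∎
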